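# An interior-point algorithm for symmetric cone optimization whose cost in Newton steps is governed by the largest block rank

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 90C25, 90C51; Secondary 90C05, 68W20.

Keywords and phrases: Symmetric cone optimization, Interior-point methods, Euclidean Jordan algebra, Randomized algorithms.

**Abstract** Guerdouh and Chikouche proved that a kernel-based interior-point method solves a symmetric cone optimization problem of rank $r$ in $O(\sqrt r\log r\log\frac r\epsilon)$ Newton steps, starting from $x=s=e$. We give a randomized algorithm which, from the same start, finds a feasible primal-dual pair with gap at most $\epsilon$. In real arithmetic, its expected cost is at most that of $\tilde O(\sqrt{\hat r}\log\frac1\epsilon)$ dense Newton steps, where $\hat r$ is the largest rank of a simple component of the cone. This holds for every number of constraints. In particular, linear and second-order cone problems with $n$ variables and $m$ equality constraints take $\tilde O(nm^{\omega-1}\log\frac1\epsilon)$ expected operations, where $\omega$ is an exponent of matrix multiplication. Up to logarithmic factors, this is the cost of one Newton step per digit.

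## 1 Introduction

In symmetric cone optimization (SCO) one minimizes a linear function over an affine section of a symmetric cone. Linear (LO), second-order cone (SOCO) and semidefinite optimization (SDO) are the main examples. We write $n$ for the dimension of the cone, $r$ for its rank and $m\le n$ for the number of equality constraints.

The interior-point methods (IPMs) of Nesterov and Todd [15] and of Schmieta and Alizadeh [19] need $O(\sqrt r\log\frac r\epsilon)$ Newton steps. Large-update methods based on kernel functions were developed by Peng, Roos and Terlaky [17] and carried over to SCO by Vieira [24]. For a hyperbolic kernel, Guerdouh and Chikouche [7, Theorem 4.9] obtain $O(\sqrt r\log r\log\frac r\epsilon)$ Newton steps with the best choice of their parameter.

Two lines of work reduce the factor $\sqrt r$. The first replaces it by $\tilde O(\sqrt m)$ through weighted barriers. This was done by Lee and Sidford [11] for LO and by Song and Zhang [20] for SDO. The second lowers the total arithmetic cost. Essentially $n^\omega$ operations suffice, at the current value of $\omega$, for LO [3], for blocks of bounded dimension [12] and for SOCO [25]. Other bounds are known for $n\gg m$ [2, 13] and for SDO [21].

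The work closest to ours is that of Jiang, Kyng and Zöcklein [9]. They solve LO with $O(\log\frac n\epsilon)$ long steps, each of which forms an $n\times n$ projection and then recenters by a randomized first-order method. The resulting cost $n^{\omega+o(1)}$ matches one Newton step when $m$ is comparable to $n$, but exceeds it by a polynomial factor when $m$ is polynomially smaller.

We give a bound that holds for all $m$. A dense Newton step costs $O(\mathsf M+m\mathsf S)$, where $\mathsf M=O(nm^{\omega-1})$ pays for matrix algebra and $\mathsf S$ is the cost of one operation in the Jordan algebra. Assuming, as in [7], that $x=s=e$ is feasible, Theorem 4.7 improves the cost per digit from

$$O\big(\sqrt r\log r\,(\mathsf M+m\mathsf S)\big)\qquad\text{to an expected}\qquad\tilde O\big(\mathsf M+\sqrt{\hat r}\,m\mathsf S\big).$$

For LO and SOCO we have $\hat r\le2$, so no polynomial factor remains. The result concerns a different algorithm from that of [7], and it counts real arithmetic operations on dense data. It does not improve the specialized bounds for a single large semidefinite block or for very tall LO problems (see Section 5).

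Several ingredients are borrowed. The outer loop is the method of centers [18]. Cheap randomized recentering after a long step is the strategy of [9]. Lewis weights entered IPMs in [11], and power barriers of logarithmic degree come from [17]. The new ingredients are Lemma 4.1, which makes an average gradient small by steps that never multiply by the constraint matrix, and Theorem 4.4, which rebuilds the weights from polylogarithmically many such averages.

Section 2 fixes the notation and states the algorithm. Section 3 treats the barrier function, and Section 4 contains the analysis. Section 5 compares the bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The cone order is $\succeq$, and $x\succ0$ means that $x$ is interior. We write $\|x\|$ for the Frobenius norm and $\|x\|_\infty$ for the largest absolute eigenvalue. As usual, $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

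The algebra is a direct sum of simple components, called blocks. Their ranks are $r_j$, the parts of $x$ in them are $x_j$, and $\hat r=\max_jr_j$. We use the following standard facts [1, 6].

- For every $d$, the map $P(d)$ is self-adjoint and sends $\mathcal K$ into $\mathcal K$. Also $P(P(u)d)=P(u)P(d)P(u)$, and $(P(u)x)^{-1}=P(u^{-1})x^{-1}$ for invertible $u,x$.
- A linear automorphism of $\mathcal K$ that fixes $e$ is an orthogonal automorphism of the algebra.
- Eigenvalues are monotone for $\succeq$. On the interior of $\mathcal K$, inversion is order reversing and convex for $\succeq$.
- Let $x$ have eigenvalues $\lambda_i$. The algebra is the orthogonal sum of the Peirce spaces $\mathcal J_{ik}$, $i\le k$. On $\mathcal J_{ik}$, the maps $L(f(x))$ and $P(f(x))$ multiply by $\frac12(f(\lambda_i)+f(\lambda_k))$ and $f(\lambda_i)f(\lambda_k)$, respectively.
- For smooth $f$, the gradient of $\operatorname{tr}f(x)$ is $f'(x)$. Its Hessian acts on $\mathcal J_{ik}$ as the divided difference of $f'$ at $\lambda_i,\lambda_k$.

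In particular, $\|L(x)\|=\|x\|_\infty$ and $L(x)^2\preceq L(x^2)$. Moreover,

$$\langle d,P(x)d\rangle=2\|x\circ d\|^2-\langle x^2,d^2\rangle=\langle x,P(d)x\rangle.\tag{2.1}$$

### 2.2 The problem and the cost model

We consider the pair

$$(P)\quad\min\{\langle c,x\rangle:Ax=b,\ x\succeq0\},\qquad(D)\quad\max\{b^Ty:A^Ty+s=c,\ s\succeq0\},$$

where $A:\mathcal J\to\mathbb R^m$ is onto and $m\ge1$. As in Algorithm 1 of [7], a feasible triple $(x,y,s)=(e,y^0,e)$ is given. Let $0<\epsilon\le\frac12$.

Real arithmetic, comparisons, square roots, logarithms and uniform random draws have unit cost. Elements are stored in orthonormal bases of the blocks. We use two cost parameters.

- $\mathsf S\ge n$ bounds the cost of a Jordan product, and of computing the eigenvalues and a spectral function $f(x)$. For LO and SOCO, $\mathsf S=O(n)$. In general $\mathsf S=O(\hat rn)$, with the usual convention that diagonalization has cubic cost.
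- $\mathsf M\ge nm$ bounds the cost of matrix products of formats $n\times m\times m$ and $m\times n\times m$, and of Cholesky factorization and inversion in order $m$. If $\omega>2$ and square matrices of order $m$ can be multiplied in $O(m^\omega)$ operations, then $\mathsf M=O(nm^{\omega-1})$.

Put $\mathsf W=\mathsf M+\sqrt{\hat r}\,m\mathsf S$. For a sufficiently large absolute constant $C_0$, define

$$\ell=\Big\lceil C_0\log\big(2n+\log\tfrac1\epsilon\big)\Big\rceil,\qquad p=\ell,\qquad R=m\sqrt{\hat r}\,\ell^8,$$

$$\tau=20+4\log(3R)=O(\ell),\qquad\Gamma=3p\tau+2p+3=O(\ell^2).$$

Until $C_0$ is fixed in Theorem 4.7, constants in $O(\cdot)$ do not depend on it. The notation $\tilde O$ hides a fixed power of $\ell$.

### 2.3 A method of centers for SCO

For a level $\beta$, let

$$z(y)=(c-A^Ty,\ b^Ty-\beta),\qquad\Omega=\{y:z(y)\succeq0\}.$$

The scalar block $z_0(y)=b^Ty-\beta$ is the *objective slack*. During initialization we append $2m$ further scalar slacks. In either case $z(y)$ lies in an algebra $\mathcal E$ of dimension at most $4n$, with largest block rank $\hat r$. We denote its rank by $\nu$ and its identity again by $e$. The linear part $B$ of $z(\cdot)$ is injective, and $\mathcal L$ denotes its range.

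Let $F$ be a matrix with $m$ columns, rank $m$ and rows $f_i^T$. Define

$$d_i=B(F^TF)^{-1}f_i,\qquad\Sigma_F(x)=\sum_iP(d_i)x,\qquad\operatorname{wid}(F)=\max_{y,y'\in\Omega}\|F(y-y')\|_1.$$

Then

$$By=\sum_i(Fy)_i\,d_i.\tag{2.2}$$

The map $\Sigma_F$ acts blockwise and preserves the order. Since $P(d)$ is quadratic in $d$, we have $\Sigma_F=\sum_kP(Bv_k)$ for any decomposition $(F^TF)^{-1}=\sum_kv_kv_k^T$. Hence $\Sigma_{tF}=t^{-2}\Sigma_F$, and appending rows to $F$ can only decrease $\Sigma_F(x)$ for $x\succeq0$.

**Definition 2.1.** A pair $(\bar y,F)$ is a *rounding* of $\Omega$ if $F$ has at most $m\ell^4$ rows, $\bar z=z(\bar y)\succ0$, and

$$\Sigma_F(\bar z^{-1})\preceq\bar z.$$

It is *centered* if also $\operatorname{wid}(F)\le R$ and $\bar z_0\ge\frac1{2\Gamma}\max_\Omega z_0$.

These conditions are unchanged when $z(\cdot)$ is replaced by $P(\bar z^{-1/2})z(\cdot)$, which costs $O(m\mathsf S)$. After this scaling we call the rounding *normalized*. Then $\bar z=e$ and $\sum_id_i^2\preceq e$, so $\|d_i\|_\infty\le1$.

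**Algorithm 1: Method of centers for SCO**

**Input:** the feasible triple $(e,y^0,e)$ and the accuracy $\epsilon$.

1. Set $\beta:=b^Ty^0-1$ and compute a centered rounding $(\bar y,F)$ by Lemma 4.5.
2. **While** $b^T\bar y-\beta>\epsilon/(38(r+1)R\Gamma)$, perform an outer iteration:
   - set $\beta:=\frac12(\beta+b^T\bar y)$ and $F:=2F$;
   - replace $(\bar y,F)$ by a centered rounding, using the inner iterations of Theorem 4.4.
3. Compute $x$ by Lemma 4.6 and return $(x,\bar y,c-A^T\bar y)$.

## 3 The barrier function and its properties

For $q\succeq0$ and $z\succ0$ in $\mathcal E$, define

$$\Psi(q,z)=\operatorname{tr}\big[(P(z^{-1/2})q)^p\big],\qquad X(q,z)=P(z^{-1/2})\big[(P(z^{-1/2})q)^p\big]\succeq0.$$

Thus $\Psi$ measures how far the inequality $q\preceq z$ is from holding. Note that $\langle X(q,z),z\rangle=\Psi(q,z)$ and $\Psi(e,z)=\operatorname{tr}z^{-p}$. We write $\Psi_j$ for the contribution of block $j$.

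**Lemma 3.1.** *The following hold for $\Psi$, and for each $\Psi_j$ with $r_j$ in place of $\nu$.*

*(i) $\Psi$ is nondecreasing in $q$ and nonincreasing in $z$, and $\nabla_z\Psi=-pX$.*

*(ii) $0\le\nabla_z^2\Psi[h,h]\le p(p+1)\,\Psi\,\|P(z^{-1/2})h\|_\infty^2$.*

*(iii) If $0\preceq q'\preceq q$, then $\Psi(q',z)\le\nu+\langle X(q,z),q'\rangle$.*

*Proof.* Since $p$ is an integer, $\Psi$ is smooth in $(q,z)$, and we may assume $q\succ0$. Put

$$v=P(q^{-1/2})z,\qquad U=P(z^{-1/2})P(q^{1/2})P(v^{1/2}).$$

Then $Ue=e$, so $U$ is an orthogonal automorphism of the algebra. Also $Uv^{-1}=P(z^{-1/2})q$. Using $U=U^{-T}$, we obtain

$$\Psi=\operatorname{tr}v^{-p},\qquad X=P(z^{-1/2})U^{-T}v^{-p}=P(q^{-1/2})v^{-p-1}.$$

This gives the gradient and the monotonicity in $z$. Monotonicity in $q$ follows from that of the eigenvalues.

For (ii), let $\tilde h=P(v^{-1/2})P(q^{-1/2})h$, so that $U\tilde h=P(z^{-1/2})h$. In the Peirce decomposition of $v$, with eigenvalues $\lambda_i$,

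$$\nabla_z^2\Psi[h,h]=p\sum_{i\le k}\Big(\sum_{t=0}^p\lambda_i^{-t}\lambda_k^{t-p}\Big)\|\tilde h_{ik}\|^2.$$

The inner sum is positive and at most $\frac{p+1}2(\lambda_i^{-p}+\lambda_k^{-p})$. The whole expression is therefore at most $p(p+1)\langle v^{-p},\tilde h^2\rangle\le p(p+1)\Psi\|\tilde h\|_\infty^2$.

For (iii), let $w=P(z^{-1/2})q$, and let $\sum_i\mu_ic_i$ be the spectral decomposition of $P(z^{-1/2})q'\preceq w$. Since $\operatorname{tr}c_i=1$, Jensen's inequality gives $\langle w^p,c_i\rangle\ge\langle w,c_i\rangle^p\ge\mu_i^p$. Hence

$$\langle X(q,z),q'\rangle\ge\sum_i\mu_i^{p+1}\ge\sum_i(\mu_i^p-1).\qquad\square$$

## 4 Analysis of the algorithm

### 4.1 Small average gradients

The next procedure discretizes a damped Hamiltonian motion. The principle that bounded energy forces a small average gradient appears in [5]. Precomputed random probes are used in [12], and the correction of a stored vector by a random probe is used in [8].

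**Lemma 4.1.** *Let $d_1,\dots,d_{N_0}\in\mathcal E$ span $\mathcal L$ and satisfy $\sum_id_i^2\preceq e$. Let $\Phi\ge0$ be a convex $C^2$ function on a relatively open convex subset of $e+\mathcal L$ containing $e$, with $4(\Phi(e)+1)\le\tau\le H$.*

*Call $w\in e+\mathcal L$ safe if $\|w-z\|_\infty\le1/H$ for some $z$ with $\Phi(z)\le\tau$. Suppose that every safe $w$ lies in the domain and satisfies*

$$|\Phi'(w)[h]|\le H\|h\|_\infty,\qquad\Phi''(w)[h,h]\le H\|h\|_\infty^2\qquad(h\in\mathcal L).$$

*Let $N$ be the least power of two with $N\ge2N_0$, and put $\kappa=2\sqrt{\log(8N\dim\mathcal E)}$ and $\eta=1/(6H^2\kappa^2)$. For every $T$, a randomized procedure finds, with probability at least $\frac14$, safe points $w_1,\dots,w_T$ such that*

$$\max_i\Big|\frac1T\sum_{t=1}^T\Phi'(w_t)[d_i]\Big|\le\frac{3\log(6N\tau)}{\eta T}.$$

*It uses $T$ directional derivatives and $O(nN\log N+T(n+N))$ other operations.*

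*Proof.* Extend the list $(d_i)$ by its negatives and by zeros to length $N$. Then $\sum_id_i^2\preceq2e$ and $\|d_i\|_\infty\le1$. For $a\in\mathbb R^N$ write $Da=\sum_ia_id_i$, and let $a^2$ be the coordinatewise square.

*Probes.* Multiply the columns of the Walsh–Hadamard matrix of order $N$ by independent random signs, and call the rows probes. A uniformly chosen probe $g\in\{\pm1\}^N$ satisfies $\mathbb E\,gg^T=I$. The fast transform computes all the elements $Dg$ in $O(nN\log N)$ operations.

For symmetric matrices $A_i$ of order $k$ with $\|\sum A_i^2\|\le2$ and independent signs $\varepsilon_i$, one has $\Pr(\|\sum\varepsilon_iA_i\|\ge\kappa)\le2ke^{-\kappa^2/4}$ [23]. Apply this to $A_i=L(d_i)$ and take a union bound. With probability at least $\frac34$, every probe satisfies $\|Dg\|_\infty\le\kappa$. We condition on such a choice of signs.

*The procedure.* Start with $z=e$ and $a=\tilde a=N^{-1/2}(1,\dots,1)$. Repeat the following step $T$ times, aborting if a point leaves the domain.

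1. Put $w=z+\eta D\tilde a^2$. Draw a uniform probe $g$ and compute $\zeta=\Phi'(w)[Dg]$.
2. Put $z^+=w+\eta\big(g^T(a^2-\tilde a^2)-\zeta\big)Dg$.
3. Obtain $\tilde a^+$ from $\tilde a$ by copying one coordinate $a_i$ for which $|a_i-\tilde a_i|$ is largest.
4. Put $a_i^+=a_i(1-\frac\eta2\zeta g_i)$ for all $i$.

Only one coordinate of $\tilde a$ changes, so $D\tilde a^2$ is updated in $O(n)$ operations. This gives the stated cost.

*Energy.* Let

$$V=\Phi(z)+\|a\|^2+\|a-\tilde a\|^2,\qquad\delta=\max_i|a_i-\tilde a_i|,$$

and suppose $V\le\tau$. Then $\|\tilde a\|^2\le2\tau$, so $\|w-z\|_\infty\le2\eta\tau$ and $w$ is safe. Thus $|\zeta|\le H\kappa$, and

$$\|z^+-z\|_\infty\le2\eta\tau+\eta\kappa(3\tau+H\kappa)\le6\eta H\kappa^2=1/H.$$

Hence the segment from $w$ to $z^+$ is safe. Also $\eta|\zeta|\le1$, and $\|a^2-\tilde a^2\|\le\delta\|a+\tilde a\|\le3\delta\sqrt\tau$.

Define $\rho_i=\Phi'(w)[d_i]$; this vector is used only in the analysis. Then $\zeta=g^T\rho$, so $\mathbb E\,\zeta g=\rho$ and $\mathbb E\,\zeta^2=\|\rho\|^2$, conditionally on the past. Convexity gives $\Phi(w)\le\Phi(z)+\eta\rho^T\tilde a^2$. Taylor's formula at $w$ and direct expansion now give

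$$\begin{aligned}
\mathbb E\,\Phi(z^+)&\le\Phi(z)+\eta\rho^Ta^2-\eta\|\rho\|^2+H\kappa^2\eta^2\big(9\tau\delta^2+\|\rho\|^2\big),\\
\mathbb E\|a^+\|^2&\le\|a\|^2-\eta\rho^Ta^2+\tfrac14\eta^2\tau\|\rho\|^2,\\
\mathbb E\|a^+-\tilde a^+\|^2&\le\|a-\tilde a\|^2-\delta^2+\eta\delta\sqrt\tau\|\rho\|+\tfrac14\eta^2\tau\|\rho\|^2.
\end{aligned}$$

We have $\eta\delta\sqrt\tau\|\rho\|\le\frac12\delta^2+\frac12\eta^2\tau\|\rho\|^2$. The choice of $\eta$ ensures $9H\kappa^2\eta^2\tau\le\frac12$ and $\eta(H\kappa^2+\tau)\le\frac12$. Adding the three inequalities, we get

$$\mathbb E\,V^+\le V-\tfrac\eta2\|\rho\|^2.$$

Consequently $V_t+\frac\eta2\sum_{k\le t}\|\rho_k\|^2$, stopped when it first exceeds $\tau$, is a nonnegative supermartingale. Its initial value is at most $\tau/4$, so it is stopped with probability at most $\frac14$.

*The average gradient.* For $|u|\le\frac12$ we have $(1-u)^{-1}\le1+u+2u^2$. Hence, with the same stopping time, each

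$$Z_{t,i}=\frac{a_{0,i}}{a_{t,i}}\exp\Big(-\sum_{k\le t}\big(\tfrac\eta2\rho_{k,i}+\tfrac{\eta^2}2\|\rho_k\|^2\big)\Big)$$

is a nonnegative supermartingale starting at $1$. With probability at least $\frac12$, no stop occurs and $Z_{T,i}\le4N$ for all $i$. On this event $a_{T,i}\le\sqrt\tau$, and so

$$-\frac\eta2\sum_{t\le T}\rho_{t,i}\le\log\big(4N\sqrt{N\tau}\big)+\eta\tau\le\frac32\log(6N\tau).$$

The list contains $-d_i$ together with $d_i$, so the bound holds in absolute value. The success probability is at least $\frac34\cdot\frac12$. $\square$

**Corollary 4.2.** *Let a normalized rounding with $\operatorname{wid}(F)\le2R$ be given, together with*

- *a probability vector $(\alpha_j)$ indexed by the blocks,*
- *elements $q\succeq0$, $\hat z\succ0$ and a number $Q>0$ with $\Psi(q,\hat z)\le Q$,*
- *an element $u$ with $|\langle u,d_i\rangle|\le1/R$ for all $i$.*

*In $\tilde O(\mathsf W)$ operations, with failure probability at most $e^{-\ell/8}$, one can find $z'\in e+\mathcal L$ and $\bar x\succ0$ such that:*

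*(i) $\frac12e\preceq z'\preceq3Re$, $\operatorname{tr}\bar x\le\Gamma-1$, and $|\langle\bar x+u,d_i\rangle|\le\frac1{2R}$ for all $i$;*

*(ii) $\bar x_j\succeq\frac{\alpha_j}{r_j}(z_j')^{-1}$ for all $j$;*

*(iii) $\Psi_j(q',\hat z+z')\le r_j+Q\langle\bar x_j,q_j'\rangle$ for all $j$ and all $0\preceq q'\preceq q$;*

*(iv) if $u=0$, then $\langle\bar x,z(y)\rangle\le\Gamma$ for all $y\in\Omega$.*

*Proof.* By (2.2), every $z\succeq0$ in $e+\mathcal L$ has the form $e+\sum_i\pi_id_i$ with $\|\pi\|_1\le2R$. Thus $z\preceq3Re$ and $|\langle u,z-e\rangle|\le2$. Taking $z=e+h/\|h\|_\infty$ gives

$$|\langle u,h\rangle|\le2\|h\|_\infty\qquad(h\in\mathcal L).\tag{4.1}$$

On $\{z\in e+\mathcal L:z\succ0\}$ define the convex function

$$\Phi(z)=\frac{\Psi(e,z)}\nu+\frac{\Psi(q,\hat z+z)}Q-\sum_j\frac{\alpha_j}{r_j}\log\det z_j-\langle u,z-e\rangle+\log(3R)+2.$$

Then $\Phi(z)\ge\Psi(e,z)/\nu\ge0$ and $4(\Phi(e)+1)\le\tau$. Moreover $\Phi'(z)[h]=-\langle x(z)+u,h\rangle$, where

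$$x(z)=\frac p\nu z^{-p-1}+\frac pQX(q,\hat z+z)+\sum_j\frac{\alpha_j}{r_j}z_j^{-1}\succ0.$$

This element costs $O(\mathsf S)$ to compute.

If $\Phi(z)\le\tau$, then $z\succeq(\nu\tau)^{-1/p}e\succeq\frac34e$, because $C_0$ is large. If also $\|w-z\|_\infty\le\frac1{4p}$, then $w\succeq(1-\frac1{3p})z$. It follows that

$$w\succeq\tfrac12e,\qquad\Psi(e,w)\le\tfrac32\nu\tau,\qquad\Psi(q,\hat z+w)\le Q.$$

Therefore $\operatorname{tr}x(w)\le2\langle x(w),w\rangle\le\Gamma-1$. By (4.1) and Lemma 3.1(ii),

$$|\Phi'(w)[h]|\le(\Gamma+1)\|h\|_\infty,\qquad\Phi''(w)[h,h]\le4\big(p(p+1)(\tfrac32\tau+1)+1\big)\|h\|_\infty^2.$$

So Lemma 4.1 applies with some $H=O(\ell^3)$, $H\ge4p$. Take $T=\lceil6R\log(6N\tau)/\eta\rceil=\tilde O(R)$ and set

$$z'=\frac1T\sum_tw_t,\qquad\bar x=\frac1T\sum_tx(w_t).$$

With probability at least $\frac14$, all $w_t$ are interior and (i) holds. Both facts can be checked, and we make up to $\ell$ attempts. Including the computation of the $d_i$, the cost is $\tilde O(\mathsf M+R\mathsf S)=\tilde O(\mathsf W)$.

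Item (ii) follows from the convexity of inversion. Lemma 3.1(iii) gives $\Psi_j(q',\hat z+w_t)\le r_j+Q\langle x(w_t)_j,q_j'\rangle$. Averaging over $t$ and using convexity proves (iii). Finally, if $u=0$, then $\langle\bar x,e+\sum_i\pi_id_i\rangle\le\Gamma-1+\|\pi\|_1/(2R)\le\Gamma$, which is (iv). $\square$

### 4.2 Decrease of the proximity during an inner iteration

We now turn a bound such as (iv) into new rows for $F$. The proof uses the Lewis weight iteration of Cohen and Peng [4], in a block form (cf. [14]), and the sampling argument of [4, 22].

**Lemma 4.3.** *Given $x\succ0$ in $\mathcal E$, one can compute in $\tilde O(\mathsf M+m\mathsf S)$ operations an $m\ell\times m$ matrix $G$ with the following property. With probability at least $1-9ne^{-\ell/8}$, it has rank $m$ and*

$$\operatorname{wid}(G)\le36\ell\max_{y\in\Omega}\langle x,z(y)\rangle,\qquad\sum_j\langle x_j,\Sigma_G(x)_j\rangle^{1/2}\le3m.$$

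*Proof.* Let $M=P(x^{1/2})B$. It has $n'\le4n$ rows, grouped into blocks $M_j$. For positive weights $\gamma=(\gamma_j)$ define

$$C=\Big(\sum_j\frac{M_j^TM_j}{\gamma_j}\Big)^{-1},\qquad\phi_j=\big(\operatorname{Tr}M_jCM_j^T\big)^{1/2},\qquad\mathcal T(\gamma)_j=\max\{\phi_j,1/n'\}.$$

Note that $\sum_j\phi_j^2/\gamma_j=m$. Each $\phi_j$ is monotone in $\gamma$ and homogeneous of degree $\frac12$. Hence $\mathcal T$ contracts the distance $\max_j|\log(\gamma_j/\gamma_j')|$ by the factor $\frac12$.

The all-one vector is within distance $\log n'$ of its image. So $O(\log\ell)$ iterations produce $\gamma$ with $\gamma/2\le\mathcal T(\gamma)\le2\gamma$. Then $\phi_j\le2\gamma_j$ for all $j$, and $\phi_j\le2\phi_j^2/\gamma_j$ whenever $\phi_j\ge1/n'$. Thus

$$\sum_j\phi_j\le2m+1\le3m.\tag{4.2}$$

Choose coordinates in $\mathbb R^m$ in which $C=I$. For each nonzero row $\mu_k^T$ of $M$, lying in block $j$, put $v_k=\mu_k/\|\mu_k\|$ and $\sigma_k=\|\mu_k\|^2/\gamma_j$. Then $\sum_k\sigma_kv_kv_k^T=I$ and $\sum_k\sigma_k=m$. The Cauchy–Schwarz inequality in each block gives

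$$\mathcal N(y):=\sum_k\sigma_k|v_k^Ty|\le\sum_j\frac{\phi_j}{\gamma_j}\|M_jy\|\le2\sum_j\|M_jy\|.\tag{4.3}$$

Draw the $m\ell$ rows $g_i^T$ of $G$ independently, with $g_i=v_k$ with probability $\sigma_k/m$. The matrices $g_ig_i^T$ have norm one, and their sum has mean $\ell I$. The matrix Chernoff bound [23] gives

$$\Pr\big(\lambda_{\min}(G^TG)\le\ell/2\big)\le me^{-\ell/8}.$$

Outside this event $(G^TG)^{-1}\preceq C$. By (2.1),

$$\langle x_j,\Sigma_G(x)_j\rangle=\operatorname{Tr}M_j(G^TG)^{-1}M_j^T\le\phi_j^2,$$

and (4.2) proves the second claim.

For the width, let $Z=\max_{\mathcal N(y)\le1}\|Gy\|_1$. We have $\mathbb E\|Gy\|_1=\ell\mathcal N(y)$. Apply symmetrization and then the contraction principle to the function $|\cdot|$ [10, Lemma 6.3 and Theorem 4.12]. Each loses a factor $2$ inside an increasing convex function. With independent signs $\varepsilon_i$ and $\xi=\sum_i\varepsilon_ig_i$, this yields

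$$\mathbb E\,e^{(Z-\ell)/4}\le\mathbb E\exp\max_{\mathcal N(y)\le1}|\xi^Ty|\le\mathbb E\exp\max_k|v_k^T\xi|.$$

The last step uses $\xi^Ty=\sum_k\sigma_k(v_k^T\xi)(v_k^Ty)$.

Now $|v_k^Tg_i|\le1$ and $\mathbb E(v_k^Tg_i)^2=1/m$, while $\cosh t\le1+t^2$ on $[-1,1]$. So the right side is at most $2n'(1+1/m)^{m\ell}\le8ne^\ell$. Hence $\Pr(Z>9\ell)\le8ne^{-\ell}$.

The norm of a cone element is at most its trace. For $y,y'\in\Omega$ we therefore have

$$\sum_j\|M_j(y-y')\|\le\langle x,z(y)\rangle+\langle x,z(y')\rangle.$$

Together with (4.3) and $Z\le9\ell$, this proves the first claim. $\square$

An *inner iteration* consists of one call of Corollary 4.2 and at most one call of Lemma 4.3. It costs $\tilde O(\mathsf W)$ operations and fails with probability at most $10ne^{-\ell/8}$. In the next three statements we assume that no failure occurs.

**Theorem 4.4.** *From a rounding with $\operatorname{wid}(F)\le2R$, a centered rounding is obtained in $O(\ell^2)$ inner iterations and $\tilde O(\mathsf W)$ operations.*

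*Proof.* Normalize the given rounding. Every call of Corollary 4.2 below uses this rounding and $u=0$.

*Start.* Make one call with $\alpha$ concentrated on the objective slack and $(q,\hat z,Q)=(0,e,1)$. By (ii) and (iv), the resulting point $z^\circ\succeq\frac12e$ satisfies

$$z^\circ_0\ge\Gamma^{-1}\max_\Omega z_0.\tag{4.4}$$

Set $\hat z=z^\circ$. Let $\hat F$ be a square matrix with $\hat F^T\hat F=F^TF/(4mR^2)$. Then $\|\hat Fy\|_1\le\|Fy\|_1/(2R)$, so $\operatorname{wid}(\hat F)\le1$.

For the current pair $(\hat z,\hat F)$, define

$$q=\Sigma_{\hat F}(\hat z^{-1}),\qquad Q_j=\Psi_j(q,\hat z),\qquad Q=\sum_jQ_j.$$

These cost $\tilde O(\mathsf M+m\mathsf S)$ to compute. The number $Q$ is our proximity measure. Initially $q\preceq8mR^2e\preceq16mR^2\hat z$, so $Q\le\nu(16mR^2)^p$.

*One inner iteration.* While $Q>4\nu$, call Corollary 4.2 with $q,\hat z,Q$ and $\alpha_j=Q_j/Q$, obtaining $z'$ and $\bar x$. Apply Lemma 4.3 to $\bar x$. Then replace $\hat z$ by $\hat z+z'$, and append to $\hat F$ the rows of $\chi G$, where $\chi=12m\sqrt{\hat r}$.

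Let $q'$, $Q_j'$ and $Q'$ be the new values. By monotonicity, $q'\preceq q$ and $Q_j'\le\alpha_jQ$. If $\alpha_j>0$, then (ii) gives $(\hat z_j+z_j')^{-1}\preceq(r_j/\alpha_j)\bar x_j$. Therefore

$$q_j'\preceq\frac{r_j}{\alpha_j\chi^2}\,\Sigma_G(\bar x)_j.$$

Put $\varphi_j=\langle\bar x_j,\Sigma_G(\bar x)_j\rangle^{1/2}$. We combine (iii) with $Q_j'\le\alpha_jQ$, and bound a minimum by a geometric mean:

$$Q_j'\le r_j+Q\min\Big\{\alpha_j,\frac{r_j\varphi_j^2}{\alpha_j\chi^2}\Big\}\le r_j+\frac{\sqrt{\hat r}\,\varphi_j}{\chi}\,Q.$$

The final bound is trivial when $\alpha_j=0$. Since $\sum_j\varphi_j\le3m$, summation gives

$$Q'\le\nu+Q/4\le Q/2.$$

Thus the loop ends after $k\le p\log_2(16mR^2)=O(\ell^2)$ iterations.

*The new rounding.* At the end, $q\preceq(4\nu)^{1/p}\hat z\preceq2\hat z$. Set

$$z^+=\frac12\Big(z^\circ+\frac{\hat z}{k+1}\Big),\qquad F^+=(4k+4)\hat F.$$

The element $z^+$ is a convex combination of interior points of the cone in $e+\mathcal L$. So $z^+=z(y^+)\succ0$, and $y^+$ is found by least squares. Since $z^+\succeq\hat z/(2k+2)$,

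$$\Sigma_{F^+}\big((z^+)^{-1}\big)\preceq\frac{2k+2}{(4k+4)^2}\,2\hat z\preceq z^+.$$

The matrix $F^+$ has $m+km\ell=O(m\ell^3)$ rows. By (iv) and Lemma 4.3,

$$\operatorname{wid}(F^+)\le(4k+4)(1+36k\chi\ell\Gamma)=O\big(m\sqrt{\hat r}\,\ell^7\big).$$

For large $C_0$ these two quantities are at most $m\ell^4$ and $R$. With (4.4), this shows that $(y^+,F^+)$ is centered. $\square$

### 4.3 Iteration complexity

**Lemma 4.5.** *For $\beta=b^Ty^0-1$ one has $\max_\Omega z_0\le r+1$, and a centered rounding is found in $O(\ell^3)$ inner iterations.*

*Proof.* Here $z(y^0)=e$. Since $Ae=b$, the trace of $z(y)$ is constant and equals $r+1$. Hence $z_0(y)\le r+1$ and $\|B(y-y^0)\|\le r+1$ on $\Omega$.

Take a square matrix $F_0$ with $F_0^TF_0=mB^TB$. Its directions satisfy $\sum_i\|d_i\|^2=1$, so $\sum_id_i^2\preceq e$. Append the $2m$ slacks $t\pm(F_0(y-y^0))_k$, and call the resulting set $\Omega(t)$. In each new scalar block, $\sum_id_i^2=1$. Thus $(y^0,F_0)$ is a rounding of $\Omega(1)$ with width at most $2m\le R$.

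Doubling $t$ increases the slacks and leaves their linear parts unchanged, so a rounding stays a rounding. Its width at most doubles, because $y\in\Omega(2t)$ implies $\frac12(y+y^0)\in\Omega(t)$. We may therefore apply Theorem 4.4 after each doubling.

After $O(\ell)$ doublings, $t\ge\sqrt m(r+1)$ and $\Omega(t)=\Omega$. Deleting the extra slacks then leaves a centered rounding. $\square$

**Lemma 4.6.** *From a centered rounding, $O(\ell)$ inner iterations and one least squares computation produce $x\succ0$ with*

$$Ax=b,\qquad\langle x,c-A^T\bar y\rangle\le38(r+1)R\Gamma\,(b^T\bar y-\beta).$$

*Proof.* Now $\nu=r+1$. Normalize the rounding and put $u^0=0$. For $k=0,1,\dots$, call Corollary 4.2 with $u=u^k$, $\alpha_j=r_j/\nu$ and $(q,\hat z,Q)=(0,e,1)$. From its output $\bar x^k$ form

$$u^{k+1}=2(\bar x^k+u^k).$$

By (i), $u^{k+1}$ is admissible for the next call. By (i) and (ii), $\bar x^k\succeq e/(3R\nu)$.

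Let $K$ be least with $2^K\ge9R\nu$. Then $u^K=\sum_{k<K}2^{K-k}\bar x^k$ satisfies $u^K\succeq3e$ and $\operatorname{tr}u^K\le36R\nu\Gamma$. By (4.1), its orthogonal projection onto $\mathcal L$ has norm at most $2$. Subtracting this projection gives an element $\xi$ with

$$\xi\perp\mathcal L,\qquad\xi\succeq e,\qquad\operatorname{tr}\xi\le38R\nu\Gamma.$$

Return to the original scaling and write $P(\bar z^{-1/2})\xi=(x',t)$. Orthogonality means $Ax'=tb$. Also $x'\succ0$, $t\ge1/(b^T\bar y-\beta)$ and $\langle x',c-A^T\bar y\rangle\le\operatorname{tr}\xi$. Take $x=x'/t$. $\square$

We can now state the main result.

**Theorem 4.7.** *Let $\mathcal K$ be a symmetric cone of dimension $n$ whose simple components have rank at most $\hat r$. Let $A$ have rank $m$, let $(e,y^0,e)$ be feasible, and let $0<\epsilon\le\frac12$. Algorithm 1, restarted on failure, returns a strictly feasible triple $(x,y,s)$ with $\langle x,s\rangle\le\epsilon$. In expectation it performs $O(\ell^4\log\frac n\epsilon)$ inner iterations and, in the model of Section 2.2,*

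$$\ell^{O(1)}\big(\mathsf M+\sqrt{\hat r}\,m\mathsf S\big)\log\frac n\epsilon$$

*operations, where $\ell=O(\log(2n+\log\frac1\epsilon))$.*

*Proof.* Suppose first that no inner iteration fails. An update of $\beta$ shrinks $\Omega$ and replaces $\bar z$ by some $\bar z'\succeq\frac12\bar z$. Hence

$$\Sigma_{2F}\big((\bar z')^{-1}\big)\preceq\tfrac12\Sigma_F(\bar z^{-1})\preceq\bar z',\qquad\operatorname{wid}(2F)\le2R,$$

so Theorem 4.4 applies.

Let $\Delta=\max_\Omega z_0$, which is the optimal value of $(D)$ minus $\beta$. Initially $\Delta\le r+1$. Each update decreases $\Delta$ by $\frac12\bar z_0\ge\Delta/(4\Gamma)$. Since $\bar z_0\le\Delta$, the loop ends after $O(\ell^2\log\frac{n\ell}\epsilon)$ outer iterations. Lemma 4.6 then gives the required triple.

In all there are $O(\ell^4\log\frac{n\ell}\epsilon)$ inner iterations. Given that the earlier ones succeed, each fails with probability at most $10ne^{-\ell/8}$. Fix $C_0$ large enough for the preceding proofs and for the total failure probability to be at most $\frac12$. With $C_0$ fixed, $\log\ell=O(\log\frac n\epsilon)$.

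We restart if a run exceeds the operation or iteration bound for a successful run, meets an undefined operation, or returns a triple that is not strictly feasible with gap at most $\epsilon$. The expected number of runs is at most two. $\square$

Since $\hat r\le2$ and $\mathsf S=O(n)$ for LO and SOCO, and $\mathsf S=O(\hat rn)$ in general, we obtain the following.

**Corollary 4.8.** *Under the same assumptions, LO and SOCO problems, with second-order cones of arbitrary dimensions, are solved in $\tilde O(nm^{\omega-1}\log\frac1\epsilon)$ expected operations. The same bound holds for every symmetric cone with $\hat r\le m^{2(\omega-2)/3}$.*

## 5 Comparison of the bounds

Table 1 lists the costs per digit for dense data, without logarithmic and subpolynomial factors. The cited papers differ in their starting assumptions and accuracy criteria.

Table 1: Arithmetic cost per digit.

| Problem | Cost | Ref. |
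|---|---|---|
| SCO | $\sqrt r\,(nm^{\omega-1}+m\mathsf S)$ | [7, 15, 19] |
| LO | $n^\omega$ | [9] |
| LO | $nm+m^{5/2}$ | [2] |
| SOCO, current $\omega$ | $n^\omega$ | [25] |
| Blocks of bounded dimension | $nm+m^6\sqrt n$ | [13] |
| SCO | $nm^{\omega-1}+\sqrt{\hat r}\,m\mathsf S$ | Theorem 4.7 |
| LO and SOCO | $nm^{\omega-1}$ | Corollary 4.8 |

### 5.1 Comments

For SOCO, the new bound saves a factor $\sqrt r$ over [7] and a factor $(n/m)^{\omega-1}$ over $n^\omega$. By [16], any $\omega>9/4$ may be used, although our proofs do not depend on this.

As an example, take $n=m^2$ and second-order cones of bounded dimension, and let $\omega$ approach $9/4$. Our cost is $m^{13/4}$, against $m^{17/4}$ for [7] and $n^\omega=m^{9/2}$. Even a method with only $\sqrt m$ iterations spends $m^{7/2}$ if it multiplies by $A$ directly in each of them.

For LO, the bound improves on both [2] and [9] by a polynomial factor when $m^{1+\delta}\le n\le m^{7/2-\omega-\delta}$ for a fixed $\delta>0$. For $n>m^{7/2-\omega}$, the bound of [2] is smaller than $nm^{\omega-1}$. For a single semidefinite block, $\hat r=r$. There we remove $\sqrt r$ only from the term $\mathsf M$, and we claim no improvement over [20, 21].

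## 6 Conclusions and remarks

Measured in dense Newton steps and up to logarithmic factors, the rank $r$ in the bound of [7] can be replaced by the largest block rank, for every number of constraints. For LO and SOCO the cost per digit is therefore that of polylogarithmically many Newton steps. The powers of $\ell$ are large, no numerical tests were made, and we do not address bit complexity.

Two questions remain. One is whether the factor $\sqrt{\hat r}$ can be removed. The other is whether $\mathsf M$ can be lowered to $\tilde O(nm+m^\omega)$.
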